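\documentclass[a4paper,12pt]{article}

\usepackage{amsthm,amsmath,amssymb,geometry,enumitem,hyperref}
\usepackage[utf8]{inputenc}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\na}{\nabla}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Cont}{\mathrm{Cont}_R(M,\rho)}

\newtheorem{thm}{Theorem}
\newtheorem{assu}{Assumption}

\title{An elementary proof of the contraction criterion for diffusions on $\R^d$, with an application to generalised Langevin diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Monmarché states that, for a diffusion on $\R^d$ with a constant and possibly singular diffusion matrix, contractivity of the drift is equivalent to almost sure contraction, to Wasserstein contraction and to gradient bounds for the semigroup. We give a short proof that uses neither the generator nor any smoothness of the semigroup. The delicate implication is obtained by comparing the means of two solutions at small times. The argument needs less regularity on the drift and applies to any additive càdlàg noise. We also shorten the proof of the companion theorem on generalised Langevin diffusions, and remove one of its two conditions on the friction.
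\end{abstract}

\section{Introduction}

\subsection{Contraction in the reversible case}

Consider the overdamped Langevin equation
\[\dd X_t \ = \ -\na U(X_t)\dd t+\sqrt2\,\dd W_t\,.\]
If $\na^2U\geqslant\rho I$, two solutions that share their Brownian motion (the parallel coupling) approach each other at rate $\rho$. Wasserstein contraction and the Bakry-Émery gradient bound \cite{BGL} follow, see for instance \cite[Section 2.1]{CG}. Von Renesse and Sturm \cite{vRS} showed that such estimates in turn force the curvature bound, and Kuwada \cite{Kuwada} proved a general duality between Wasserstein estimates and gradient estimates.

\subsection{The non-reversible case and its known proof}

For non-gradient drifts and isotropic noise, Natile, Peletier and Savaré \cite{NPS} deduced the contraction of general transport costs from the monotonicity of the drift. In the same setting, Bolley, Gentil and Guillin \cite[Introduction and Remark 3.6]{BGG} noted that monotonicity is also necessary for the contraction of $\mathcal W_2$. Monmarché \cite[Theorem 1]{M} then established the equivalence of six contraction properties for an arbitrary constant diffusion matrix. This is the theorem we are concerned with.

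Its delicate part is to recover the condition on the drift $b$ from the weakest of the six properties, which says that the semigroup $P_t$ contracts Lipschitz constants. In \cite{M}, following \cite{vRS}, this is done by contradiction. One differentiates $\int|\na P_tf|^2\varphi$ at $t=0$, where $\varphi$ is a smooth cut-off and $f$ is smooth, bounded and affine on the support of $\varphi$, and one commutes the gradient with the generator $L$. The computation rests on regularity theory for the Kolmogorov equation: $P_t$ has to preserve spaces of smooth functions, with $\partial_t\na P_tf=\na LP_tf$. For this purpose $b$ is taken smooth, with bounded derivatives of every positive order. The same argument is used again in the recent work \cite[proof of Proposition 3]{M26}, and we know of no simpler one in the literature.

\subsection{Main contributions and organization}

This note contains two proofs.
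\begin{itemize}
\item Theorem~\ref{thm:main} is \cite[Theorem 1]{M} under a weaker assumption. We avoid all the tools just listed by following two fixed initial points instead of a gradient. Applied to linear functions, the Lipschitz bound says that the \emph{means} of the two solutions contract. The noise cancels from their difference, so the condition on $b$ can be read off at $t=0$. Beyond existence of solutions, the proof of the whole theorem needs only Grönwall's lemma and elementary integration theory.
\item Theorem~\ref{thm:GLE} contains \cite[Theorem 9]{M}, on generalised Langevin diffusions. A one-line integral identity shows that one of the two lower bounds imposed there on the friction can be dropped.
\end{itemize}

Several ingredients are not ours. The passage from the parallel coupling to Wasserstein and gradient bounds is classical, and we follow the scheme of \cite[Proposition 2.2 and Remark 2.6]{CG} (see \cite[Proposition 3.1]{Kuwada} for non-smooth test functions). That a Wasserstein distance dominates the distance between the means is folklore. Differentiating a contraction estimate at $t=0$ is the usual argument for deterministic flows, see \cite{Soderlind}. Finally, \cite{M} uses a truncated linear test function in the computation described above and, separately, a small-time expansion of the parallel coupling when \emph{almost sure} contraction is assumed. Our observation is that, once the truncation is removed, such an expansion can be made under the expectation, so that the weakest of the six properties is enough.

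Section~\ref{sec:general} deals with the general criterion and Section~\ref{sec:GLE} with generalised Langevin diffusions. No result of the works cited above is used in the proofs.

\subsection*{Notations}

The standard scalar product and norm are $x\cdot y$ and $|x|$. For a symmetric positive definite matrix $M$ we set $\langle x,y\rangle_M=x\cdot My$ and $\|x\|_M^2=\langle x,x\rangle_M$. For square matrices, symmetric or not, $A\leqslant B$ means that $x\cdot Ax\leqslant x\cdot Bx$ for every $x$. We write $J_b$ for the Jacobian matrix of $b$, $\mathcal P(\R^d)$ for the probability measures on $\R^d$, and $\mathcal C_{b,L}(\R^d)$ for the bounded Lipschitz functions.

\section{The contraction criterion}\label{sec:general}

Let $W$ be a standard Brownian motion on $\R^d$. We study the equation
\begin{equation}\label{eq:SDE}
Z_t \ = \ z+\int_0^tb(Z_s)\dd s+\Sigma W_t
\end{equation}
under the following condition, which is implied by \cite[Assumption 1]{M}.

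\begin{assu}\label{assu:1}
The drift $b:\R^d\to\R^d$ is $\mathcal C^1$ with $J_b$ bounded, and $\Sigma$ is any constant $d\times d$ matrix.
\end{assu}

For every continuous path $W$, Picard iteration gives a unique solution of \eqref{eq:SDE}, which we denote by $F_t(z)$. It is jointly measurable in $z$ and $W$. Thus $F_t$ is a random map of $\R^d$, and the parallel coupling started at $(x,y)$ is $(F_t(x),F_t(y))$. We have $P_tf(z)=\E f(F_t(z))$, and $\nu P_t$ is the law of $F_t(X)$ when $X\sim\nu$ is independent of $W$.

\subsection{Main result}

Fix a symmetric positive definite matrix $M$ and $\rho\in\R$. As in \cite{M}, we call $\Cont$ the condition that $MJ_b(z)\leqslant-\rho M$ for all $z\in\R^d$. It is equivalent to
\begin{equation}\label{eq:mono}
\forall x,y\in\R^d,\qquad\langle x-y,b(x)-b(y)\rangle_M \ \leqslant \ -\rho\|x-y\|_M^2\,.
\end{equation}
Indeed, one integrates $J_b$ along $[y,x]$ in one direction, and takes $x=y+\varepsilon h$ with $\varepsilon\to0$ in the other.

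For $r\in[1,\infty]$, the Wasserstein distance $\mathcal W_{M,r}(\nu,\mu)\in[0,\infty]$ is the infimum of the $L^r$ norm of $\|X-Y\|_M$ over all couplings $(X,Y)$ of $\nu$ and $\mu$. The slope and the Lipschitz constant of a Lipschitz function $f$ are
\[\|\na f(z)\|_{M^{-1}} \ = \ \limsup_{y\to z}\frac{|f(y)-f(z)|}{\|y-z\|_M}\,,\qquad \Lip_M(f) \ = \ \sup_{y\neq z}\frac{|f(y)-f(z)|}{\|y-z\|_M}\,.\]
The slope is at most $\Lip_M(f)$. It is a Borel function of $z$, since the increments $y-z$ may be restricted to $\mathbb Q^d$.

\begin{thm}\label{thm:main}
If Assumption~\ref{assu:1} holds, these six properties are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\Cont$.
\item For all $x,y\in\R^d$, almost surely,
\[\forall t\geqslant0,\qquad\|F_t(x)-F_t(y)\|_M \ \leqslant \ e^{-\rho t}\|x-y\|_M\,.\]
\item For all $\nu,\mu\in\mathcal P(\R^d)$ and $t\geqslant0$, $\ \mathcal W_{M,\infty}(\nu P_t,\mu P_t)\leqslant e^{-\rho t}\,\mathcal W_{M,\infty}(\nu,\mu)$.
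\item For all $\nu,\mu\in\mathcal P(\R^d)$ and $t\geqslant0$, $\ \mathcal W_{M,1}(\nu P_t,\mu P_t)\leqslant e^{-\rho t}\,\mathcal W_{M,1}(\nu,\mu)$.
\item For all $f\in\mathcal C_{b,L}(\R^d)$, $t\geqslant0$ and $z\in\R^d$,
\[\|\na P_tf(z)\|_{M^{-1}} \ \leqslant \ e^{-\rho t}P_t\left(\|\na f\|_{M^{-1}}\right)(z)\,.\]
\item For all $f\in\mathcal C_{b,L}(\R^d)$ and $t\geqslant0$, $\ \Lip_M(P_tf)\leqslant e^{-\rho t}\,\Lip_M(f)$.
\end{enumerate}
\end{thm}

\begin{proof}
We show that (i) gives (ii), that (ii) gives (iii), (iv) and (v), that each of these three gives (vi), and that (vi) gives (i). The subscripts $M$ and $M^{-1}$ are omitted.

For $x,y\in\R^d$, let $\Delta_t=F_t(x)-F_t(y)$. The noise cancels in this difference, so $\Delta$ is $\mathcal C^1$ with
\begin{equation}\label{eq:diff}
\Delta_0 \ = \ x-y\,,\qquad\Delta_t' \ = \ b(F_t(x))-b(F_t(y))\,.
\end{equation}
If $\ell$ is a Lipschitz constant of $b$ for $\|\cdot\|$, Grönwall's lemma gives the deterministic bounds
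\begin{equation}\label{eq:apriori}
\|\Delta_t\| \ \leqslant \ e^{\ell t}\|x-y\|\,,\qquad\|\Delta_t'\| \ \leqslant \ \ell e^{\ell t}\|x-y\|\,.
\end{equation}
In particular $F_t$ is continuous. Taking $x,y$ in $\mathbb Q^d$, we see that (ii) can be restated as follows: almost surely, $F_t$ is $e^{-\rho t}$-Lipschitz for every $t$.

\medskip

\noindent\textbf{Implication (i) $\Rightarrow$ (ii).} By \eqref{eq:mono} and \eqref{eq:diff}, $\langle\Delta_t,\Delta_t'\rangle\leqslant-\rho\|\Delta_t\|^2$. Hence $e^{2\rho t}\|\Delta_t\|^2$ is non-increasing.

\medskip

\noindent\textbf{Implications (ii) $\Rightarrow$ (iii) and (iv).} Let $(X,Y)$ be a coupling of $\nu$ and $\mu$, independent of $W$. Then $(F_t(X),F_t(Y))$ is a coupling of $\nu P_t$ and $\mu P_t$, and $\|F_t(X)-F_t(Y)\|\leqslant e^{-\rho t}\|X-Y\|$ almost surely. Take the $L^r$ norm, then the infimum over $(X,Y)$.

\medskip

\noindent\textbf{Implication (ii) $\Rightarrow$ (v).} Let $y_k\to z$ with $y_k\neq z$, and set
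\[q_k \ = \ \frac{|f(F_t(y_k))-f(F_t(z))|}{\|y_k-z\|}\,.\]
Since $F_t$ is $e^{-\rho t}$-Lipschitz, $q_k\leqslant e^{-\rho t}\Lip(f)$ and $\limsup_kq_k\leqslant e^{-\rho t}\|\na f(F_t(z))\|$ almost surely. By the reverse Fatou lemma,
\[\limsup_k\frac{|P_tf(y_k)-P_tf(z)|}{\|y_k-z\|} \ \leqslant \ \limsup_k\E q_k \ \leqslant \ e^{-\rho t}P_t(\|\na f\|)(z)\,.\]

\medskip

\noindent\textbf{Implications (iii) or (iv) $\Rightarrow$ (vi).} For any coupling $(X,Y)$ of $\delta_xP_t$ and $\delta_yP_t$ we have $|P_tf(x)-P_tf(y)|\leqslant\Lip(f)\,\E\|X-Y\|$. So, with $r=\infty$ or $r=1$,
\[|P_tf(x)-P_tf(y)| \ \leqslant \ \Lip(f)\,\mathcal W_r(\delta_xP_t,\delta_yP_t) \ \leqslant \ e^{-\rho t}\Lip(f)\|x-y\|\,.\]

\medskip

\noindent\textbf{Implication (v) $\Rightarrow$ (vi).} The function $P_tf$ is Lipschitz by \eqref{eq:apriori}, and its slope is everywhere at most $e^{-\rho t}\Lip(f)$ by (v). Integrate along segments.

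\medskip

\noindent\textbf{Implication (vi) $\Rightarrow$ (i).} Fix $x,y$ and let $u=x-y$. The function $f_k(z)=\max(-k,\min(\langle u,z\rangle,k))$ is bounded and $\|u\|$-Lipschitz, so (vi) gives $\E[f_k(F_t(x))-f_k(F_t(y))]\leqslant e^{-\rho t}\|u\|^2$. Letting $k\to\infty$,
\begin{equation}\label{eq:mean}
\forall t\geqslant0,\qquad\E\langle u,\Delta_t\rangle \ \leqslant \ e^{-\rho t}\|u\|^2\,.
\end{equation}
The two sides are equal at $t=0$, so their right derivatives at $0$ are in the same order. By \eqref{eq:diff}, this reads
\[\langle u,b(x)-b(y)\rangle \ \leqslant \ -\rho\|u\|^2\,,\]
which is \eqref{eq:mono}. Both limits pass under the expectation by bounded convergence: by \eqref{eq:apriori}, $|f_k(F_t(x))-f_k(F_t(y))|\leqslant e^{\ell t}\|u\|^2$ for all $k$, and $\|\Delta_t-\Delta_0\|/t\leqslant\ell e^{\ell}\|u\|$ for $0<t\leqslant1$.
\end{proof}

\noindent\textbf{Remarks:}
\begin{itemize}
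\item The two steps involving Wasserstein distances work for every $r\in[1,\infty]$. The contraction of $\mathcal W_{M,r}$ for any single $r$ is thus equivalent to (i)--(vi).
\item The differentiability of $b$ only serves to state (i). If (i) is replaced by \eqref{eq:mono}, the theorem holds for every Lipschitz drift.
\end{itemize}

\subsection{Discussion on other noises}

Replace $\Sigma W$ in \eqref{eq:SDE} by any càdlàg process $\xi$ with $\xi_0=0$, and keep the definitions of $F_t$ and $P_t$. Picard iteration still applies, because the paths of $\xi$ are locally bounded, and the solutions are càdlàg. Then $\Delta$ is absolutely continuous, and \eqref{eq:diff} holds at every $t\geqslant0$ with a right derivative. The proof used nothing more, so Theorem~\ref{thm:main} remains true, with no moment condition on $\xi$ and no Markov property. It covers for instance all Lévy noises and fractional Brownian motion.

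For (i) $\Rightarrow$ (ii) this generality was pointed out in \cite{M}, whereas the proof of (vi) $\Rightarrow$ (i) given there is written for diffusions. There is no conflict with the counter-example of \cite[Section 2.3]{M}, whose jumps are multiplicative and so do not cancel in $\Delta$.

\section{Application to generalised Langevin diffusions}\label{sec:GLE}

\subsection{The processes}

Let $p\geqslant n$, $\gamma>0$ and $U\in\mathcal C^2(\R^n)$. Let $B,\Sigma$ be $p\times p$ matrices, and let $A=(I_n\ \ 0)$, of size $n\times p$. The generalised Langevin diffusion on $\R^n\times\R^p$ is
\begin{equation}\label{eq:GLE}
\left\{\begin{array}{rcl}
\dd X_t&=&AY_t\dd t\\
\dd Y_t&=&-A^T\na U(X_t)\dd t-\gamma BY_t\dd t+\sqrt\gamma\,\Sigma\dd W_t\,.
\end{array}\right.
\end{equation}
When $p>n$, split $B$ into blocks $B_{ij}$ according to $\R^p=\R^n\times\R^{p-n}$. The following gathers Assumptions 2 and 3 of \cite{M}.

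\begin{assu}\label{assu:2}
There are $\lambda,\Lambda,\kappa>0$ and a symmetric positive definite matrix $N$ such that $\lambda I_n\leqslant\na^2U\leqslant\Lambda I_n$ on $\R^n$ and $NB\geqslant\kappa N$. If $p>n$, then $B_{22}$ is invertible and $E=B_{11}-B_{12}B_{22}^{-1}B_{21}$ is symmetric positive definite. If $p=n$, then $E=B$ is symmetric positive definite.
\end{assu}

Set $G=(I_n\ \ -B_{12}B_{22}^{-1})$, or $G=I_n$ if $p=n$. All we need about this matrix is that
\begin{equation}\label{eq:G}
GA^T \ = \ I_n\,,\qquad GB \ = \ EA\,.
\end{equation}
Keeping the numbering of \cite{M}, let $h_1,h_3,h_4>0$ be any constants with
\[NA^TAN \ \leqslant \ h_1N\,,\qquad E \ \leqslant \ h_3I_n\,,\qquad A^TG \ \leqslant \ h_4N\,.\]

\subsection{Contraction at high friction}

We use the metric constructed in \cite{M}. With $\alpha=\kappa/(\Lambda h_1)$, let
\[M \ = \ \begin{pmatrix}E&G/\gamma\\ G^T/\gamma&\alpha N\end{pmatrix},\qquad M_0 \ = \ \begin{pmatrix}E&0\\0&\alpha N\end{pmatrix}.\]

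\begin{thm}\label{thm:GLE}
Suppose that Assumption~\ref{assu:2} holds and that $\gamma\geqslant\gamma_*:=2\sqrt{h_1h_4\Lambda}/\kappa$. Then $\frac12M_0\leqslant M\leqslant\frac32M_0$, and the drift $b$ of \eqref{eq:GLE} satisfies $\Cont$ with
\[\rho \ = \ \min\left(\frac{\lambda}{3h_3\gamma},\frac{\gamma\kappa}{6}\right).\]
\end{thm}

\noindent\textbf{Remark:} Theorem 9 of \cite{M} reaches this conclusion for $\gamma\geqslant\max(\gamma_*,2\sqrt{h_1h_2h_5\Lambda/\kappa})$, where $h_2$ and $h_5$ are two further constants used to compare $M$ with $M_0$. Identity \eqref{eq:lyap} below, an instance of the classical integral formula for Lyapunov equations, makes them unnecessary. The second half of the proof is the estimate of \cite{M}, written directly for the final choice of $M$.

\begin{proof}
The condition on $\gamma$ reads $h_4\leqslant\gamma^2\alpha\kappa/4$. Fix $w=(u,v)\in\R^n\times\R^p$.

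Let $v_t=e^{-tB}v$. Since $NB\geqslant\kappa N$, we have $\|v_t\|_N\leqslant e^{-\kappa t}\|v\|_N$. By \eqref{eq:G}, the derivative of $\|Gv_t\|_{E^{-1}}^2$ is $-2Av_t\cdot Gv_t$. Therefore
\begin{equation}\label{eq:lyap}
\|Gv\|_{E^{-1}}^2 \ = \ 2\int_0^\infty Av_t\cdot Gv_t\,\dd t \ \leqslant \ \frac{h_4}{\kappa}\|v\|_N^2 \ \leqslant \ \frac{\gamma^2\alpha}{4}\|v\|_N^2\,.
\end{equation}
This gives the bounds on $M$, because
\[|w\cdot(M-M_0)w| \ = \ \frac2\gamma|u\cdot Gv| \ \leqslant \ \sqrt\alpha\,\|u\|_E\|v\|_N \ \leqslant \ \frac12\|w\|_{M_0}^2\,.\]

Now fix a point $(x,y)$ and let $H=\na^2U(x)$, so that $J_b(x,y)w=(Av,-A^THu-\gamma Bv)$. By \eqref{eq:G}, the terms $u\cdot EAv$ and $-u\cdot GBv$ cancel in $w\cdot MJ_bw$, which leaves
\[w\cdot MJ_bw \ = \ -\frac1\gamma u\cdot Hu-\gamma\alpha\,v\cdot NBv+\frac1\gamma Av\cdot Gv-\alpha\,ANv\cdot Hu\,.\]
The second term is at most $-\gamma\alpha\kappa\|v\|_N^2$ and the third is at most $\gamma\alpha\kappa\|v\|_N^2/4$. Since $H^2\leqslant\Lambda H$, the last one is at most
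\[\frac{|Hu|^2}{2\gamma\Lambda}+\frac{\gamma\Lambda\alpha^2}{2}|ANv|^2 \ \leqslant \ \frac{u\cdot Hu}{2\gamma}+\frac{\gamma\alpha\kappa}{2}\|v\|_N^2\,.\]
Summing these bounds and using $H\geqslant(\lambda/h_3)E$, we get
\[w\cdot MJ_bw \ \leqslant \ -\frac{\lambda}{2h_3\gamma}\|u\|_E^2-\frac{\gamma\kappa}{4}\,\alpha\|v\|_N^2 \ \leqslant \ -\frac32\rho\|w\|_{M_0}^2 \ \leqslant \ -\rho\|w\|_M^2\,.\qedhere\]
\end{proof}

The drift of \eqref{eq:GLE} satisfies Assumption~\ref{assu:1}, so for $\gamma\geqslant\gamma_*$ all six properties of Theorem~\ref{thm:main} hold with these $M$ and $\rho$.

\end{document}
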